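# Global optimization of smooth functions that are convex except along unknown directions

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper considers the global minimization, to accuracy $\varepsilon$, of a function of $n$ bounded variables that has a Lipschitz gradient and is convex along a subspace of codimension $k$. If the subspace is known, about $\varepsilon^{-k/2}$ evaluations suffice, against $\varepsilon^{-n/2}$ for a grid search. We show that if it is unknown, the optimal exponent is the average of these two, up to an absolute additive constant. For fixed $1\le k<n$, every randomized algorithm needs $\Omega(\varepsilon^{-(n+k)/4+1/2})$ evaluations in the worst case, even with derivatives of all orders and the optimal value at hand. A randomized hybrid of global exploration and derivative-based local refinement uses $\varepsilon^{-(n+k)/4-4}$ evaluations, up to logarithmic factors. A derivative-free scheme uses $\varepsilon^{-(n+2k)/4-o(1)}$, which is fewer when $k<16$. Evaluations are exact, only evaluations are counted, and constants depend on $n$.

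## I. Introduction

The problem studied here is to

$$\text{minimize } f(x)\quad\text{with}\quad x\in B=[0,1]^n,\tag{1}$$

where $f$ is nonconvex, costly to evaluate, and has a 1-Lipschitz gradient. Other boxes and other known Lipschitz constants reduce to this case by scaling. With $f^*$ denoting the minimum, we seek, with probability at least $2/3$, a point $x\in B$ such that $f(x)\le f^*+\varepsilon$. In general this takes $\Theta(\varepsilon^{-n/2})$ evaluations, with or without gradients [2], [3].

Alimo, Beyhaghi and Bewley [1] combined global exploration with derivative-based local refinement so as to scale better with $n$. They proved convergence and supported the improved scaling by experiments. By the bound just quoted, a better worst-case exponent requires structure in $f$. The structure natural to a hybrid method is that refinement can handle most directions, while only $k$ directions call for exploration. A black box does not say which directions these are.

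Two lines of work treat special cases. In *low-rank nonconvex optimization* [4], [5], the nonconvex directions are given. One explores them and solves a convex problem in the others, which in the present setting costs about $\varepsilon^{-k/2}$ evaluations. In work on *low effective dimension* [6], [7], the directions are unknown, but $f$ is assumed constant along the remaining ones; a related reduction for Delaunay-based search appears in [8]. Bounds that adapt to the size of the near-optimal set, such as [9], do not settle the general case, because a convex function can be flat on a full-dimensional set. We know of no earlier bounds between $\varepsilon^{-k/2}$ and $\varepsilon^{-n/2}$ when $f$ is only *convex* along an *unknown* subspace.

This paper proves that, for fixed $1\le k<n$ with $k$ known, the optimal exponent $\alpha(n,k)$ of $1/\varepsilon$ satisfies

$$\frac{n+k}{4}-\frac12\;\le\;\alpha(n,k)\;\le\;\frac{n+k}{4}+\min\Big\{\frac k4,\,4\Big\}.\tag{2}$$

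Thus a single hidden nonconvex direction restores an exponent linear in $n$. On the other hand, when $k$ is small relative to $n$, roughly the square root of the cost of a grid search suffices. The exact exponent is not determined here.

Several ingredients are classical. Spherical caps give lower bounds for ridge functions on a ball in [10]. The halving of an exponent by convexity goes back to Dudley [11], and we use the related map of Minty [12]. Lemma 5 uses the maximal-volume bases behind barycentric spanners [13]. Evaluating only where the data leave the answer undecided is the principle of selective sampling [14]. The main new step is a test that eliminates many wrong subspaces at once whenever the local refinements fail to overlap.

Section II reduces (1) to a normalized problem. Section III presents the algorithms. Section IV analyzes them and proves the lower bound. Section V compares the resulting exponents, and Section VI concludes.

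## II. A brief review of partial convexity, and a normalized problem

Throughout, $m=n-k$, norms are Euclidean or spectral, and $C$ denotes constants depending only on $n$.

*Definition 1:* The class $\mathcal F_k$ consists of the functions on $B$ with 1-Lipschitz gradient for which there is a subspace $V_*$ of dimension $m$ such that $f$ is convex on every *slice* $B\cap(x+V_*)$. An *evaluation* returns $f(x)$ and $\nabla f(x)$ exactly, at a point $x\in B$.

For example, the sum of a convex function and an arbitrary function of $k$ linear forms is convex on such slices.

*Definition 2:* In the *normalized problem* with tolerance $\rho$, a function $F\ge0$ is given on the ball $\|x\|\le R$, where $R$ is a large constant depending on $n$. It has a 1-Lipschitz gradient and is convex on the slices parallel to an unknown subspace $V_*$ of codimension $k$. Moreover, $F(p_*)\le\rho^2$ for some $p_*\in[-1,1]^n$. The goal is a point with $F\le100\rho^2$.

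We take $\rho$ smaller than a suitable constant. A descent step of length 2 from $p_*$ shows that $\|\nabla F(p_*)\|\le2$. Hence, for $\|x\|\le R/3$ and $R$ large, the point $x-\nabla F(x)$ lies in the ball. Since $F\ge0$ there,

$$\|\nabla F(x)\|^2\le2F(x)\quad\text{for }\|x\|\le R/3,\tag{3}$$

and $\sqrt F$ is 1-Lipschitz on this smaller ball. All points used below have norm bounded by a constant independent of $R$. We choose $R$ so that (3) applies to them.

*Lemma 1:* Let $A(\rho)\ge\rho^{-k}$ be nonincreasing. Suppose that, in each dimension $d$ with $k<d\le n$, the normalized problem can be solved with probability $2/3$ in $A(\rho)$ evaluations. Then, for small $\varepsilon$, problem (1) can be solved on $\mathcal F_k$ in $C\,A(\sqrt\varepsilon/C)\log^{n+2}(1/\varepsilon)$ evaluations.

*Proof:* Let $x^*$ be a minimizer. If $x\in B$ keeps the bounds active at $x^*$, then

$$f(x)\le f^*+\tfrac12\|x-x^*\|^2.\tag{4}$$

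As noted in [1], quantization onto a Cartesian grid keeps active bounds. A fixed grid therefore gives a value $b\le f^*+\Delta$, with $\Delta$ any prescribed constant. We show how to halve $\Delta$.

Put $\rho^2=\Delta/200$. One of the target values $f_0=b-i\rho^2/2$, $0\le i\le400$, lies in $[f^*-\rho^2/2,f^*]$. Move each coordinate of $x^*$ that is within $\rho/\sqrt n$ of a bound onto that bound, and freeze it. By (4), the resulting point $\tilde x$ has $f(\tilde x)\le f_0+\rho^2$.

For each of the $d$ remaining coordinates, round its distance from the nearer bound down to a number $b_i$ of the form $(\rho/\sqrt n)(1+1/R)^j$, $j\ge 0$. Let $c_i$ be the point of $[0,1]$ at distance $b_i$ from that bound, and substitute $x_i=c_i+b_iz_i/R$. The ball $\|z\|\le R$ is mapped into $B$, and $\tilde x$ corresponds to a point of $[-1,1]^d$. The substitution does not increase the Lipschitz constant of the gradient. It also preserves convexity along a subspace of codimension at most $k$.

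Thus $F=f-f_0$ is a normalized problem, and its solution has $f\le f^*+\Delta/2$. If $d\le k$, a grid of $C\rho^{-k}$ points solves it.

There are at most $C\log^n(1/\rho)$ choices of target value, frozen coordinates and substitution. Try each one $C\log(1/\varepsilon)$ times, aborting any run that exceeds its budget or leaves its ball, and keep the best point. Then all $O(\log(1/\varepsilon))$ halvings succeed together with probability at least $2/3$. ∎

*Remark 1:* If $V_*$ is known, the ellipsoid method on $C\rho^{-k}$ slices solves the normalized problem. This gives the exponent $k/2$, which functions of $k$ variables show to be optimal.

## III. Coordinating local refinement over candidate subspaces

### A. Constructing the local models

Let $\varphi$ be a smooth, even probability density supported in the unit ball. For $\rho\le\delta\le1$, put

$$F_\delta(x)=\int F(x+\delta\xi)\,\varphi(\xi)\,d\xi .$$

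Then $F_\delta$ is nonnegative and convex along $V_*$, and

$$|F_\delta-F|\le\tfrac12\delta^2,\quad\|\nabla F_\delta-\nabla F\|\le\delta,\quad\|\nabla^2F_\delta\|\le1,\quad\|\nabla^3F_\delta\|\le C/\delta.\tag{5}$$

The vector $g(\xi)=\nabla F(x+\delta\xi)-\nabla F(x)$ has norm at most $\delta$, and

$$\nabla F_\delta(x)=\nabla F(x)+\int g\,\varphi\,d\xi,\qquad\nabla^2F_\delta(x)=-\frac1\delta\int g\,\nabla\varphi^T d\xi.$$

Let $c\le1$ be a small positive constant depending on $n$. By Hoeffding's inequality, $C\delta^{-4}\log(1/\rho)$ random evaluations estimate $\nabla F_\delta(x)$ within $c\delta^3/4$, and give a symmetric estimate of $\nabla^2F_\delta(x)$ within $\delta$. The failure probability can be made any fixed power of $\rho$. The value $F_\delta(x)$ is estimated by $F(x)$.

*Definition 3:* A *hypothesis* is a pair $h=(p,P)$, where $p\in[-1,1]^n$ and $P$ is the orthogonal projector onto an $m$-dimensional subspace $V$. At a *level* $\delta$, define

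$$\tau(h,x)=F_\delta(x)+\nabla F_\delta(x)^TP(p-x),$$

$$J(P,x)=\det\!\Big(I+\big(P\,\nabla^2F_\delta(x)\,P/\delta\big)^2\Big)^{1/2}.$$

The point $x$ *covers* $h$ if $\|(I-P)(x-p)\|\le2\delta$ and $\tau(h,x)\ge20\delta^2$. It *rejects* $h$ if the first inequality holds and the estimate of $\tau(h,x)$ exceeds $18\delta^2$.

A hypothesis asserts that $p$ is nearly optimal and that $F$ is convex along $V$. A high tangent value $\tau$ contradicts this. For small $c$, the estimate of $\tau$ is accurate within $\delta^2$, so covering implies rejection.

If $\mu_1,\dots,\mu_m$ are the eigenvalues of $P\nabla^2F_\delta P/\delta$ on $V$, then $J=\prod_i(1+\mu_i^2)^{1/2}$. Each $\mu_i$ is estimated within 1, so $J$ is estimated within a factor $2^n$.

**Algorithm 1** Local refinement of a hypothesis $h=(p,P)$.

0. Set $z=p$ and $\delta=1$.
1. Draw $v$ uniformly from the ball of radius $\sqrt\delta$ in $V$, and $u$ uniformly from the ball of radius $\delta$ in $V^\perp$. Set $y=p+v+u$ and $q(x)=F_\delta(x)+\frac\delta2\|x-y\|^2$.
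2. Replace $z$ by $p+P(z-p)+u$. Let $\hat g\in V$ denote the current estimate of $P\nabla q(z)$. Repeat $z\leftarrow z-\hat g/4$ while $\|\hat g\|>c\delta^3/2$.
3. If $F(z)+\frac\delta2\|z-y\|^2\ge23\delta^2$, return the level $\delta$ and a point $x$ drawn uniformly from the ball of radius $c\delta^2$ about $z$.
4. If $\delta<2\rho$, report *success* with $z$. Otherwise halve $\delta$ and go to step 1.

A success has $F(z)<92\rho^2$, and so solves the normalized problem.

### B. The hybrid algorithm

Let $D$ be the dimension of the space of polynomials of degree at most $4n$ in the entries of $P$. For each $x$ and $\delta$, this space contains $J(\cdot,x)^2$.

*Definition 4:* A member $(p,P)$ of a finite set $\mathcal H$ of hypotheses is *typical* if, for every such polynomial $\pi$, at least $|\mathcal H|/(8D)$ members $(p',P')$ satisfy $|\pi(P')|\ge|\pi(P)|/D$.

Let $\mathcal H_0$ be the product of a $\rho$-net of $[-1,1]^n$ and a $\rho^3$-net of the rank-$m$ projectors, with $\log|\mathcal H_0|\le C\log(1/\rho)$. With sufficiently large constants $C_1$ and $C_2$, put

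$$N=\lceil C_1\rho^{-(n+k)/2}\log(1/\rho)\rceil,\qquad T=\lceil C_2\log(1/\rho)\rceil.$$

**Algorithm 2** Global exploration combined with local refinement.

0. Set $\mathcal H=\mathcal H_0$.
1. Perform $T$ independent *trials*. Each applies Algorithm 1 to a uniformly random typical member of $\mathcal H$. Stop if one succeeds.
2. If the point returned by some trial rejects at least $|\mathcal H|/N$ members, delete them. Such a trial is called *productive*.
3. If no trial is productive, *prune*: using the point and level of the first trial, delete the $\lceil|\mathcal H|/(8D)\rceil$ members with the largest estimated $J$.
4. Repeat from step 1 while $\mathcal H$ is nonempty.

Step 3 rests on the fact that $F$ has a bounded total amount of curvature along $V_*$. If the refinements end at many unrelated points, then large values of $J$ at those points would exceed this amount.

### C. A derivative-free scheme for small $k$

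The second scheme attaches to each point a *label*, an approximation of $\log G$ where $G=F+\rho^2$. By (3), $\log G$ is $(1/\rho)$-Lipschitz. Put

$$\Lambda=\big\lceil\sqrt{\log(1/\rho)}\,\big\rceil,\quad\eta=\frac{21^{-\Lambda}}{500},\quad\gamma_j=5\eta\,21^j,$$

$$v_j=\rho^{2nj/\Lambda},\qquad w_j=C_3(\eta\sqrt\rho)^{-k}v_j,$$

with $C_3$ a large constant. Let $\Omega_j$ be the ball of radius $\sqrt n+1-j/\Lambda$ about the origin.

Let $S_j$ consist of $\lceil Cv_j^{-1}\log(1/\rho)\rceil$ independent uniform points of $\Omega_0$. By John's theorem and the $\varepsilon$-net theorem [15] applied to ellipsoids, with probability $1-o(1)$ every $S_j$ meets every convex subset of $\Omega_0$ of volume at least $v_j$.

**Algorithm 3** Derivative-free exploration.

For $j=1,\dots,\Lambda$:

1. Evaluate $F$ at the unlabeled points of $S_j\cap\Omega_{j-1}$, and label them exactly.
2. For each unlabeled $x\in\Omega_j$, look for a convex body $E$, symmetric about $x$, with diameter at most $\sqrt\rho$ and volume at least $w_j$, such that all labels on $S_j\cap E$ are within $2\gamma_{j-1}$ of a common number $a$. If one exists, give $x$ the label $a$.

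Finally, return the point with the smallest label in a $\rho$-net of $[-1,1]^n$.

## IV. Analysis

We establish three properties:

1. The point returned by a local refinement covers its hypothesis, and its density is controlled by $J$.
2. A correct hypothesis is unlikely ever to be deleted, so Algorithm 2 succeeds.
3. Algorithm 3 labels most points correctly without evaluating them.

We then prove the lower bound.

In Sections IV-A and IV-B, any estimate of Section III-A that misses its tolerance is imagined replaced by the exact quantity. Only $\rho^{-O(1)}$ estimates are made, so this changes the run with probability $o(1)$. The actual algorithms are cut off at the budgets proved below.

### A. Establishing the properties of local refinement

*Lemma 2:* Algorithm 1 uses at most $C\rho^{-8}\log(1/\rho)$ evaluations. A point returned at level $\delta$ covers $h$ and belongs to

$$X_\delta=\{x:\ \|x\|\le C,\ \|\nabla F_\delta(x)\|\le C\delta\}.$$

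*Proof:* We first check that $q\le C\delta^2$ where the descent in step 2 starts. For $\delta=1$ this follows from (3). At a later level, the test in step 3 has failed at level $2\delta$, so $F(z)\le C\delta^2$ and $\|z-p\|\le C\sqrt\delta$. The replacement in step 2 moves $z$ by at most $3\delta$, and (3) and (5) give the claim.

The gradient of $q$ is 2-Lipschitz. When a step is taken, the error in $\hat g$ is at most $\|\hat g\|/2$, so $q$ decreases by at least $\|\hat g\|^2/16\ge c^2\delta^6/64$. Since $q\ge0$, there are at most $C\delta^{-4}$ steps, each costing $C\delta^{-4}\log(1/\rho)$ evaluations. Summing over the levels gives the count.

The inequality $q\le C\delta^2$ persists during the descent. It gives $\|z-p\|\le C\sqrt\delta$ and $F(z)\le C\delta^2$. By (3) and (5), the returned point lies in $X_\delta$.

When the descent ends, $z-y\in V$ and

$$\|P\nabla F_\delta(z)-\delta(y-z)\|\le c\delta^3.\tag{6}$$

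Since $P(p-z)=y-z-v$,

$$\tau(h,z)\ge F_\delta(z)+\delta\|y-z\|^2-\delta(y-z)^Tv-Cc\delta^3\ge q(z)-\tfrac12\delta^2-Cc\delta^3.$$

If the test in step 3 holds, then $q(z)\ge22.5\,\delta^2$. The gradient of $\tau(h,\cdot)$ is bounded by $C$, so the final perturbation changes $\tau$ by at most $Cc\delta^2$. These two constants $C$ do not depend on $c$. Hence $\tau(h,x)\ge20\delta^2$ for small $c$. Finally, $\|(I-P)(x-p)\|\le\delta+c\delta^2\le2\delta$. ∎

*Lemma 3:* For every measurable set $Z$, the probability that Algorithm 1 returns a point of $Z$ at level $\delta$ is at most

$$C\delta^{-(n+k)/2}\int_ZJ(P,x)\,dx.$$

No convexity along $V$ is required.

*Proof:* Put $r=c\delta^2$ and $\Psi(x)=x+P\nabla F_\delta(x)/\delta$. By (6), the vector $y-\Psi(z)$ lies in $V$ and has norm at most $r$.

Fix $x$, let $H=\nabla^2F_\delta(x)$, and suppose that $\|z-x\|\le r$. By (5), the Taylor remainder of $\Psi$ about $x$ has norm at most $Cr^2/\delta^2\le Cr$, and it lies in $V$. Write $z-x=a+b$ with $a\in V$ and $b\in V^\perp$. Then

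$$y-\Psi(x)=b+PHb/\delta+(I+PHP/\delta)a+e,\qquad e\in V,\quad\|e\|\le Cr.$$

The $V^\perp$ component of this vector is $b$, which lies in a ball of radius $r$. For fixed $b$, its $V$ component lies in a box with sides $Cr(1+|\mu_i|)$. Thus $y$ belongs to a set, determined by $x$, of volume at most $Cr^nJ(P,x)$.

Given the earlier levels, $y$ has density at most $C\delta^{-m/2-k}=C\delta^{-(n+k)/2}$. The probability of stopping at level $\delta$ with $\|z-x\|\le r$ is therefore at most $C\delta^{-(n+k)/2}r^nJ(P,x)$. Dividing by the volume of a ball of radius $r$ bounds the density of the returned point at $x$. ∎

### B. Establishing the evaluation count of Algorithm 2

Let $P_*$ be the projector onto $V_*$. Fix $h_0=(p_0,P_0)\in\mathcal H_0$ with $\|p_0-p_*\|\le\rho$ and $\|P_0-P_*\|\le\rho^3$.

*Lemma 4:* The hypothesis $h_0$ is never rejected. Moreover, at every level,

$$\int_{X_\delta}J(P_0,x)\,dx\le C.\tag{7}$$

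*Proof:* Convexity along $V_*$ gives

$$P_0\nabla^2F_\delta P_0\succeq-2\rho^3I.\tag{8}$$

Suppose that $\|(I-P_0)(x-p_0)\|\le2\delta$. The point $z=x+P_0(p_0-x)$ is within $3\delta$ of $p_*$, so $F(z)\le16\delta^2$ by (3). By (8) and (5),

$$\tau(h_0,x)\le F_\delta(z)+C\rho^3\le17\delta^2.$$

Its estimate is at most $18\delta^2$, so $h_0$ is not rejected.

Now take $P=P_0$ in the map $\Psi$ of the preceding proof. This map sends each slice parallel to the range of $P_0$ into itself. By (8), its derivative on a slice is symmetric with eigenvalues $1+\mu_i\ge\frac12$. It is therefore injective on the part of the slice inside the ball $\|x\|\le C$. Its Jacobian $\prod_i(1+\mu_i)$ is at least $3^{-m}J(P_0,x)$.

Since $\|\Psi\|\le C$ on $X_\delta$, a change of variables bounds the integral of $J$ over each slice of $X_\delta$ by $C$. Integration over the slices gives (7). ∎

*Lemma 5:* At least one third of the members of any nonempty finite set $\mathcal H$ are typical.

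*Proof:* Represent each hypothesis by its vector of monomials in $\mathbb R^D$, so that polynomials become linear functionals. Draw $2D+1$ members independently and uniformly. Among their vectors, choose a basis of their span with maximal volume. By Cramer's rule, each of the remaining vectors, of which there are at least $D+1$, is a combination of at most $D$ other drawn vectors with coefficients in $[-1,1]$.

By symmetry, the first draw has such a representation with probability at least $1/2$. Hence, for at least one third of the members $(p,P)$, this probability is at least $1/4$ given that the first draw is $(p,P)$.

Fix such a member and a polynomial $\pi$. Whenever the representation exists, one of the other $2D$ draws has $|\pi(P')|\ge|\pi(P)|/D$. By the union bound, a single draw has this property with probability at least $1/(8D)$. ∎

*Theorem 1:* Fix $1\le k<n$. For small $\varepsilon$, Algorithm 2, used within Lemma 1, solves (1) for every $f\in\mathcal F_k$ with probability at least $2/3$, in at most

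$$C\,\varepsilon^{-(n+k)/4-4}\log^{n+6}(1/\varepsilon)$$

evaluations.

*Proof:* Each iteration without a success deletes at least a fraction $1/N$ or $1/(8D)$ of $\mathcal H$. There are thus at most $I=CN\log(1/\rho)$ iterations, of which at most $C\log(1/\rho)$ prune. If $h_0$ is never deleted, $\mathcal H$ never becomes empty, and the algorithm must end with a success. By Lemma 4, only pruning can delete $h_0$.

Condition on the current set $\mathcal H$, and suppose it contains $h_0$. At level $\delta$, let $\kappa(x)$ be the fraction of $\mathcal H$ covered by $x$. Let $M(x)$ be the $\lceil|\mathcal H|/(8D)\rceil$-th largest value of $J(P,x)$ over $\mathcal H$. Taking $\pi=J(\cdot,x)^2$ in Definition 4 shows that every typical member has $J(P,x)\le\sqrt D\,M(x)$.

By Lemmas 2, 3 and 5, the point returned by a trial at level $\delta$ therefore has density at most

$$C\delta^{-(n+k)/2}\,\kappa(x)\,M(x)\tag{9}$$

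on $X_\delta$, and zero elsewhere.

Call a trial *harmful* if it returns a point, is not productive, and pruning with it would delete $h_0$. Since covering implies rejection, such a trial has $\kappa(x)<1/N$. Since $J$ is estimated within a factor $2^n$, it also has $M(x)\le4^nJ(P_0,x)$. By (9) and (7), a trial is harmful with probability at most

$$\sum_\delta\frac{C\delta^{-(n+k)/2}}{N}\int_{X_\delta}J(P_0,x)\,dx\;\le\;\beta:=\frac{C}{C_1\log(1/\rho)}.$$

Let $\theta$ be the probability that a trial is neither successful nor productive. The iteration prunes with probability $\theta^T$. By independence of the trials, it deletes $h_0$ with probability at most

$$\beta\theta^{T-1}\le2\beta\theta^T+2^{1-T},$$

where the two terms account for the cases $\theta\ge\frac12$ and $\theta<\frac12$.

Sum over the iterations and take expectations. The terms $\theta^T$ add up to the expected number of prunings. Hence

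$$\Pr(h_0\text{ is deleted})\le C\beta\log(1/\rho)+2^{1-T}I.$$

This is less than $1/4$ when $C_1$, and then $C_2$, are large enough.

There are at most $IT\le C\rho^{-(n+k)/2}\log^3(1/\rho)$ local refinements. Lemmas 2 and 1 now give the stated count. ∎

### C. Establishing the evaluation count of Algorithm 3

We assume that the sets $S_j$ have the property stated in Section III-C. Volume is denoted by $|\cdot|$.

*Lemma 6:* Let $E\subset\Omega_0$ be a convex body, symmetric about $x$, with diameter at most $\sqrt\rho$ and $|E|\ge w_j$. Suppose that $|\log G-a|\le\gamma$ on $S_j\cap E$, where $\eta\le\gamma\le1/100$. Then $|\log G(x)-a|\le7\gamma$.

*Proof:* Translate $x$ to the origin, and let $E'$ be the part of $E$ within $\eta\rho$ of $V_*$. At most $C(\eta\sqrt\rho)^{-k}$ translates of this neighborhood of $V_*$ cover $E$. By symmetry and the Brunn–Minkowski inequality, the central one cuts out the largest volume. Thus $|E'|\ge4^nv_j$ when $C_3$ is large.

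It follows that $S_j$ meets $\frac34z+\frac14E'$ for every $z\in E'$. Put $K=P_*E'$ and $S'=P_*(S_j\cap E')$. Comparing support functions gives $\frac12K\subset\operatorname{conv}S'$. Taking $z=0$ gives a point $s\in S'\cap\frac14K$.

The projection changes $\log G$ by at most $\eta$, so $|\log G-a|\le2\gamma$ on $S'$. By convexity along $V_*$, we have $G\le e^{a+2\gamma}$ on $\frac12K$, and

$$G(0)\ge2G(s)-G(2s)\ge e^a(2e^{-2\gamma}-e^{2\gamma})\ge e^{a-7\gamma}.\qquad∎$$

We use two published facts on the Macbeath regions $M_K(z)=(K-z)\cap(z-K)$ of a convex body $K\subset\mathbb R^d$ of diameter at most $C$.

1. If $z+\frac15M_K(z)$ meets $z'+\frac15M_K(z')$, then $z'\in z+M_K(z)$ [16].
2. For $s<1/2$, a family of disjoint sets $z+\frac15M_K(z)$, with centers at distance at least $s$ from $\partial K$, has at most $Cs^{-(d-1)/2}\log(1/s)$ members [17], [18].

The second fact is usually stated for bodies in John position. The form above follows because the regions are affinely covariant, and the normalizing map shrinks distances by at most a constant factor. Choosing a maximal disjoint family, we obtain

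$$\big|\{z\in K:\operatorname{dist}(z,\partial K)\ge s,\ |M_K(z)|\le w\}\big|\le Cw\,s^{-(d-1)/2}\log(1/s).\tag{10}$$

*Lemma 7:* Each $x\in\Omega_0$ is the center of a symmetric convex body $E(x)$, of diameter at most $\sqrt\rho$ and inradius at least $\eta\rho/2$, on which $|\log G-\log G(x)|\le5\eta$. These bodies can be chosen so that, for all $w>0$,

$$\big|\{x\in\Omega_0:|E(x)|<w\}\big|\le Cw\,\eta^{-n}\rho^{-(n+k)/2}\log^2(1/\rho).\tag{11}$$

*Proof:* Let $t$ be the power of two with $t/4\le G(x)<t/2$, and put

$$K=\{z\in x+V_*:G(z)\le t,\ \|z\|\le\sqrt n+2\},$$

$$Y(x)=\{y\in V_*:x\pm y\in K,\ \|y\|^2\le2\rho\}.$$

The set $K$ is convex and contains the ball of radius $\rho/2$ about $x$ in its slice. For $y\in Y(x)$, convexity gives $G(x\pm\eta y)\le(1+3\eta)G(x)$, and hence also $G(x\pm\eta y)\ge(1-3\eta)G(x)$.

Let $E(x)$ be the sum of $x+\eta Y(x)$ and the ball of radius $\eta\rho$ in $V_*^\perp$. It has the asserted diameter, inradius and oscillation. Its volume is a constant multiple of $\eta^n\rho^k|Y(x)|$.

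To prove (11), fix a slice and a value of $t$, and lift $K$ to the $(m+1)$-dimensional body

$$\tilde K=\{(z,\zeta):z\in K,\ \|z\|^2\le\zeta\le(\sqrt n+3)^2\}.$$

Let $x\in\Omega_0$ be a point of the slice with this value of $t$, and let $\rho\le\zeta-\|x\|^2\le2\rho$. Then $(x,\zeta)$ is at distance at least $\rho/C$ from $\partial\tilde K$. Every $(y,\sigma)$ in its Macbeath region satisfies $y\in Y(x)$ and $|\sigma-2x^Ty|\le2\rho$. That region therefore has volume at most $4\rho|Y(x)|$.

By (10), those $x$ with $|Y(x)|\le w'$ fill an $m$-dimensional volume of at most $Cw'\rho^{-m/2}\log(1/\rho)$. Take $w'=Cw\eta^{-n}\rho^{-k}$, sum over the $O(\log(1/\rho))$ values of $t$, and integrate over the slices. ∎

*Theorem 2:* Fix $1\le k<n$. Algorithm 3, used within Lemma 1, solves (1) for every $f\in\mathcal F_k$ with probability at least $2/3$, using $\varepsilon^{-(n+2k)/4-o(1)}$ function values and no gradients.

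*Proof:* We show by induction that the labels present after round $j$ have error at most $\gamma_j$. Since $\sqrt\rho\le1/\Lambda$, a body used in round $j$ lies in $\Omega_{j-1}$, so its sample points are all labeled. Their true values are within $3\gamma_{j-1}$ of $a$. Lemma 6 then bounds the new error by $21\gamma_{j-1}=\gamma_j$.

If $x\in\Omega_j$ and $|E(x)|\ge w_j$, then $E(x)$ passes the test of round $j$ with $a=\log G(x)$. The points evaluated in round $j+1$ therefore lie in the fixed set $\{x:|E(x)|<w_j\}$. Both $1/\eta$ and $v_j/v_{j+1}$ are $\rho^{-o(1)}$. By (11), the expected number of points of $S_{j+1}$ in that set is at most

$$\frac{w_j}{v_{j+1}}\,\rho^{-(n+k)/2-o(1)}=\rho^{-(n+2k)/2-o(1)}.$$

The first round uses $\rho^{-o(1)}$ values. By Markov's inequality, the total is $\rho^{-(n+2k)/2-o(1)}$ with probability at least $9/10$.

For small $\rho$, the inradius bound gives $|E(x)|\ge w_\Lambda$ for all $x$. Every point of $[-1,1]^n$ is thus labeled in the end, with error at most $\gamma_\Lambda=1/100$. Some point of the net has $G\le5\rho^2$, so the returned point has $F\le6\rho^2$. Lemma 1 completes the proof. ∎

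### D. Establishing a lower bound for all algorithms

*Theorem 3:* Fix $1\le k<n$. For small $\varepsilon$, any randomized algorithm that solves (1) on $\mathcal F_k$ with probability $2/3$ needs at least $C^{-1}\varepsilon^{-(n+k-2)/4}$ evaluations in the worst case. This remains true if $f^*$ is given, evaluations return derivatives of all orders, and $f$ is a $C^\infty$ convex function minus a positive semidefinite quadratic form of rank $k$.

*Proof:* By scaling, we may work on $[-2,2]^n$ with Hessians bounded by $C$. Put $t=2\sqrt\varepsilon$. Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,0]$, $0\le\chi''\le1$, and $\chi''=1$ on $[t/4,\infty)$.

The function $g(x)=\chi(\|x\|-1)$ is nonnegative and convex. Its Hessian has eigenvalues $\chi''$ and $\chi'/\|x\|$, so

$$\nabla^2g\succeq\tfrac t6I\quad\text{where }\|x\|\ge1+t/2.\tag{12}$$

Let $P$ project onto an $m$-dimensional subspace $V$, and let $e\perp V$ be a unit vector. Fix a smooth function $\psi$, supported in the unit ball, with $\psi(0)=1$. Let $b$ bound $\|\nabla^2\psi\|$, and define

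$$f(x)=g(x)-t^2\psi\big(W(x-(1+t)e)\big),\qquad W=\frac2t(I-P)+\frac{P}{\sqrt{6bt}}.$$

Let $Z$ be the support of the second term. On $Z$ we have $e^Tx\ge1+t/2$, so (12) applies. The second derivative of that term in a direction $y$ has magnitude at most

$$bt^2\|Wy\|^2=4b\|(I-P)y\|^2+\tfrac t6\|Py\|^2.$$

Hence $f(x)+2b\|(I-P)x\|^2$ is convex, and $\|\nabla^2f\|\le C$. Moreover, $f((1+t)e)\le-t^2/2=-2\varepsilon$, while $f\ge0$ outside $Z$. A successful output must therefore lie in $Z$.

Now rotate $(V,e)$ uniformly at random, which does not change $f^*$. A fixed point $x$ can belong to $Z$ only if $\|x\|\ge1$. The unit vector $x/\|x\|$ must then have a component of norm at most $\sqrt{6bt}$ in $V$, and of norm at most $t/2$ in the $(k-1)$-dimensional space $V^\perp\cap e^\perp$.

The projection of a uniform unit vector onto a hyperplane has bounded density near the origin. Therefore

$$\Pr(x\in Z)\le Ct^{m/2+k-1}\le C\varepsilon^{(n+k-2)/4}.$$

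Run an algorithm with budget $Q$ on $g$, giving it the value $f^*$. Its evaluation points and its output are independent of the rotation. If none of them lies in $Z$, the run on $f$ is identical, and it fails. The success probability is thus at most $C(Q+1)\varepsilon^{(n+k-2)/4}$. ∎

## V. Results

Let $Q(\varepsilon)$ be the smallest budget with which a randomized algorithm solves (1) on $\mathcal F_k$ with probability $2/3$, and define

$$\alpha(n,k)=\limsup_{\varepsilon\to0}\frac{\log Q(\varepsilon)}{\log(1/\varepsilon)}.$$

Theorems 1–3 give (2). Theorem 1 improves on a grid search when $n-k>16$, and Theorem 2 does so when $n>2k$. For one nonconvex direction,

$$\frac{n-1}{4}\le\alpha(n,1)\le\frac{n+2}{4},$$

whereas the exponent is $1/2$ if that direction is known. Table I gives examples.

TABLE I: Proved exponents of $1/\varepsilon$.

| $(n,k)$ | Known subspace | Unknown, lower bound | Unknown, upper bound | Grid search |
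|---|---|---|---|---|
| $(10,1)$ | 0.5 | 2.25 | 3 | 5 |
| $(40,2)$ | 1 | 10 | 11 | 20 |
| $(100,40)$ | 20 | 34.5 | 39 | 50 |

## VI. Conclusions

For fixed $n$ and $k$, this paper locates, within an interval of length at most $4.5$, the exponent of global optimization for functions with Lipschitz gradient and $k$ unknown nonconvex directions. Three points follow.

- Up to this additive constant, a nonconvex direction contributes $1/2$ to the exponent and a hidden convex direction contributes $1/4$. Convex directions contribute nothing when the subspace is known.
- No method for identifying the subspace attains the cost $\varepsilon^{-k/2}$ in the worst case when $n-k\ge3$, even if the optimal value is given.
- Local refinement, coordinated over candidate subspaces, attains the optimal exponent up to the additive constant. This gives a worst-case form, on $\mathcal F_k$, of the improved scaling sought in [1].

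The algorithms economize on evaluations only, and their arithmetic overhead is very large. Reducing that overhead, and deciding whether the lower bound of Theorem 3 is exact for $n-k\ge2$, remain open.
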